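# A short proof of the comparative statics of exclusive content provision

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoon (2025) studies two content providers that bargain with two Hotelling platforms. He finds that exclusivity is favored by more valuable content, less differentiated platforms, lower advertising revenue, and weaker upstream bargaining power. We give a short proof of this result for pure strategy equilibria, with ties resolved toward exclusivity. Under vertical separation, one accounting identity replaces the computation of all negotiated fees, and the equilibria follow from comparing one index with three thresholds. This also corrects the original classification of equilibria for strongly complementary content. A surplus-sharing argument covers two vertically integrated firms, apart from the trivial case in which all strategy profiles pay the same.

## 1. Introduction

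The owner of a sports league or a film library can license it to one distributor or to several. A single license gives the buyer an edge over its competitor, for which it is willing to pay. Wider licensing brings more viewers and hence more advertising revenue. The better choice depends on how the fees are negotiated and on what other content owners do.

Yoon (2025) analyzes this choice with two content providers, two platforms, and arbitrary bargaining weights. His main result is that exclusive contracts become easier to sustain as content gains in value, and as platform differentiation, advertising revenue, or the providers' bargaining weight declines. Our aim is to prove this result, in the same model, by a simpler route. We consider pure strategies, as he mainly does, and we resolve ties toward exclusivity.

We begin with vertically independent firms, where nearly all of the work lies. The original proof, the only one we know of, solves six negotiations to obtain five profit formulas. It compares these in pairs, splits cases according to the signs of coefficients, orders the resulting cut-offs, and examines five parameter regions. We evaluate no fee at all. A platform that fails to agree with a provider always ends up in the same position: its competitor alone carries that provider's content. Hence, up to a constant, the provider earns a weighted sum of total subscription revenue and its own advertising revenue. The equilibria and Theorems 1–3 of Yoon (2025) can be read from this sum, without ordering the two cut-offs that govern exclusivity.

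We then treat two vertically integrated firms and obtain his Theorem 4, leaving aside only the trivial case in which his cut-off is undefined. The original argument is already brief here, and we merely shorten it. We do not revisit his analysis of partial integration and mergers, which is not part of the main result.

Our argument has several antecedents. Segal (1999) writes the profit of a principal who makes public take-it-or-leave-it offers as total surplus less the agents' reservation utilities. She therefore maximizes total surplus when those utilities do not depend on her trades. Our identity adapts this idea to Nash bargaining with a seller who has revenue of its own. That lump-sum fees lead a monopolistic provider to sell exclusively is due to Armstrong (1999). The fact that asymmetry between downstream firms raises their joint profit is also familiar. Yoon (2025) notes it with reference to Bester and Petrakis (1993), and it is central to Martimort and Pouyet (2024). Stennek (2014) obtains comparative statics of the present kind for one provider with equal bargaining power. The bargaining protocol is Yoon's, and is related to those of Horn and Wolinsky (1988) and Ho and Lee (2019). None of these results is used in the proofs below.

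Sections 2 and 3 deal with the two vertical structures. Section 4 compares our classification of equilibria with the original one and corrects the latter. Section 5 concludes.

## 2. Vertically independent firms

Content providers A and B each own a package of premium content. They choose simultaneously among three strategies: supplying only platform 1 ($E_1$), supplying only platform 2 ($E_2$), and supplying both ($N$). Lump-sum fees are negotiated, and the platforms then compete for subscribers. A provider earns its fees plus advertising revenue of $r\ge0$ per consumer who receives its content. A platform earns its subscription revenue less the fees it pays. There are no costs.

### 2-1. The downstream market: subscription revenue

The platforms lie at the ends of a unit interval on which a unit mass of consumers is uniformly distributed. The transport cost is $t>0$, and every consumer joins exactly one platform. Platform $d$ gives gross utility $v_d$ equal to $v$, $v+\alpha$, or $v+\alpha+\beta$ according as it carries zero, one, or two packages. Throughout the paper,

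$$\alpha\ge0,\qquad \beta\ge0,\qquad s\equiv\alpha+\beta<3t .$$

Let $d'$ denote the competitor of $d$. At prices $p_1,p_2$, the market share of $d$ is $q_d=\frac12+(v_d-v_{d'}-p_d+p_{d'})/(2t)$, truncated to $[0,1]$. The first-order conditions $p_d=2tq_d$ give the usual equilibrium prices $p_d=t+(v_d-v_{d'})/3$. Write $\pi_d=p_dq_d$ for subscription revenue and $\Delta=|v_1-v_2|$ for the quality gap. Then

$$\pi_1+\pi_2=t+\frac{\Delta^2}{9t},\qquad \min\{q_1,q_2\}=\frac{3t-\Delta}{6t}. \tag{1}$$

### 2-2. The upstream market: an accounting identity

Fix the strategy of B. For a strategy $\sigma$ of A, let $\pi_d(\sigma)$ be the subscription revenue of platform $d$, and let $R(\sigma)$ be the mass of consumers who receive A's content.

Fees are set by Nash bargaining, with weight $\lambda\in[0,1]$ on the provider and with all other fees held fixed. If A and $d$ fail to agree, A's content is carried by $d'$ alone. Under an exclusive contract this is because $d'$ replaces $d$, and under a non-exclusive contract it is because the agreement with $d'$ stands. A platform $d$ that is supplied under $\sigma$ therefore pays[1]

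$$l_d(\sigma)=\lambda\,[\pi_d(\sigma)-\pi_d(E_{d'})]-(1-\lambda)\,r\,[R(\sigma)-R(E_{d'})]. \tag{2}$$

The key observation is that (2) also holds for a platform that is *not* supplied. In that case $\sigma=E_{d'}$, so both brackets vanish. Thus A's profit is $U(\sigma)=rR(\sigma)+l_1(\sigma)+l_2(\sigma)$, with both fees given by (2), under each of its three strategies. The terms evaluated at $E_{d'}$ do not involve $\sigma$, and the coefficient of $rR(\sigma)$ is $1-2(1-\lambda)$. We have proved:

**Lemma 1.** *For each strategy of B there is a constant $C$ such that, for every strategy $\sigma$ of A,*

$$U(\sigma)=\lambda\,[\pi_1(\sigma)+\pi_2(\sigma)]+(2\lambda-1)\,rR(\sigma)+C .$$

[1] Rule (2) is the specification of fees in Yoon (2025, Section 2-2-2). As there, it is applied at every strategy profile, without participation constraints, and a fee may be negative.

### 2-3. The equilibria and their comparative statics

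By an equilibrium we mean a pure strategy Nash equilibrium in which an indifferent firm prefers an exclusive contract to $N$ and, between exclusive contracts, prefers the platform that its rival supplies exclusively.[2]

Suppose first that $\lambda>0$, and define

$$k=3r\Big(1-\frac1{2\lambda}\Big),\qquad h=\frac{\alpha(\alpha+2\beta)}{3t-\alpha-\beta},\qquad g=\frac{\beta^2}{3t-\beta}.$$

Note that $h,g\ge0$. A platform that holds A's content exclusively has at least as many packages as its competitor. So, by (1), $R=1-(3t-\Delta)/(6t)$ under an exclusive contract, while $R=1$ under $N$. Multiply the identity in Lemma 1 by $9t/\lambda$ and drop constants. We find that A maximizes the score

$$\Delta^2-k(3t-\Delta)\ \text{ if it is exclusive},\qquad \Delta^2\ \text{ if it is not}.$$

The scores are as follows.

| B's contract | A's contract | $\Delta$ | A's score |
|---|---|---|---|
| exclusive | exclusive, same platform | $s$ | $s^2-k(3t-s)$ |
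| exclusive | exclusive, other platform | $0$ | $-3tk$ |
| exclusive | $N$ | $\beta$ | $\beta^2$ |
| $N$ | exclusive | $\beta$ | $\beta^2-k(3t-\beta)$ |
| $N$ | $N$ | $0$ | $0$ |

The first score minus the second is $s(s+k)$, and the first minus the third is $(3t-s)(h-k)$. So if $k\le h$, the first is at least the third and A is exclusive. If $k>h$, then $k>0$, so the third exceeds the first, which is at least the second, and A chooses $N$. Finally, the fourth score minus the fifth is $(3t-\beta)(g-k)$. This gives:

**Lemma 2.** *A provider is exclusive against an exclusive rival if and only if $k\le h$. It then selects the other platform if $k<-s<0$, and the same platform otherwise. It is exclusive against a non-exclusive rival if and only if $k\le g$.*

The lemma extends to $\lambda=0$ if we put $k=-\infty$ for $r>0$ and $k=0$ for $r=0$. Indeed, by Lemma 1, A minimizes its audience in the first case and is indifferent among all strategies in the second. Applying Lemma 2 to both providers, we obtain the equilibria for all parameter values.

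**Proposition 1.**

*(i) Two exclusive contracts arise in an equilibrium if and only if $k\le h$. They go to different platforms if $k<-s<0$, and to the same platform otherwise.*

*(ii) Exactly one exclusive contract arises in an equilibrium if and only if $h<k\le g$.*

*(iii) $(N,N)$ is an equilibrium if and only if $k>g$.*

The possible numbers of exclusive contracts in equilibrium are therefore:

| | $k>g$ | $k\le g$ |
|---|---|---|
| $k>h$ | 0 | 1 |
| $k\le h$ | 0 or 2 | 2 |

Now let $\alpha$ and $\beta$ weakly rise, and let $t$, $r$, and $\lambda$ weakly fall. Then $h$ and $g$ weakly rise, since their numerators do and their denominators weakly fall. A nonpositive $k$ stays nonpositive, and a positive $k$ cannot rise. Since $h,g\ge0$, each of the conditions $k\le h$ and $k\le g$ continues to hold if it held before. We can thus move only down or to the right in the table.

To express the conditions as cut-offs for bargaining power, let $r>0$. The inequality $k\le c$ always holds when $c\ge3r$. When $c<3r$, it is equivalent to

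$$\lambda\le L(c)\equiv\frac{3}{6-2c/r},$$

and $L(c)$ is strictly increasing in $c/r$. The numbers $\hat\lambda=L(h)$, $\bar\lambda=L(g)$, and $\tilde\lambda=L(-s)$ are exactly the cut-offs by which Yoon (2025) measures the possibility of each contractual form. We have established the main result.

**Theorem 1.** *Under vertical separation, let $\alpha$ and $\beta$ weakly increase and let $t$, $r$, and $\lambda$ weakly decrease, with $\alpha+\beta<3t$ maintained.*

*(i) If some exclusive contract was a best response to a given strategy of the rival, then some exclusive contract still is.*

*(ii) Both the smallest and the largest number of exclusive contracts in equilibrium weakly increase.*

*Moreover, for $\alpha,\beta,r>0$ and wherever the cut-offs are defined, $\hat\lambda$ is strictly increasing in $\alpha$ and $\beta$, $\bar\lambda$ is strictly increasing in $\beta$, and both are strictly decreasing in $t$ and $r$.*

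Lemma 1 shows what drives the result. A quality gap raises total subscription revenue, and the provider values this gain with weight $\lambda$. Exclusivity sacrifices advertising revenue, which the provider values with weight $2\lambda-1$. Lost viewers therefore deter exclusivity only when $\lambda>1/2$. A weaker provider actually benefits from a small audience, and this may lead it to avoid its rival's platform.

As for the choice of platform, let $s>0$. By Proposition 1, the providers choose different platforms exactly when $k<-s$, and there is no other kind of equilibrium in that case. They can choose the same platform exactly when $k\in[-s,h]$. This interval contains zero and widens with $\alpha$ and $\beta$, while a fall in $r$ moves a finite $k$ toward zero. Hence:

**Theorem 2.** *Under vertical separation with $0<\alpha+\beta<3t$, an equilibrium in which both providers supply the same platform exclusively survives an increase in $\alpha$ or $\beta$ and a decrease in $r$. The providers supply different platforms exclusively if and only if*

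$$\lambda<\tilde\lambda=\frac{3r}{6r+2\alpha+2\beta}.$$

Setting $k=0$ in Lemma 2 and Proposition 1 gives the two special cases singled out by Yoon (2025).

**Corollary 1.** *If $r=0$ or $\lambda=1/2$, some exclusive contract is optimal whatever the rival does, and in every equilibrium both providers supply the same platform exclusively.*

[2] Yoon (2025, footnotes 13 and 14) uses this rule at $r=\lambda=0$ and leaves the boundaries between his regions unclassified. For $\lambda>0$ and $s>0$, the rule matters only when $k\in\{-s,h,g\}$. Elsewhere in that range, Proposition 1 lists all pure strategy Nash equilibria.

## 3. Two vertically integrated firms

Now let A own platform 1 and B own platform 2. Each firm either withholds its content from the other ($E$) or licenses it ($N$). The fee for a license is set by Nash bargaining with weight $\lambda$ on the seller, and the content is withheld if bargaining fails. Ties are again resolved toward $E$. We assume that $\beta$ and $r$ are not both zero, since otherwise all strategy profiles give the same payoffs.

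Measure profits from their level at $(E,E)$. A single license opens a quality gap of $\beta$. By (1), it raises total subscription revenue by $\beta^2/(9t)$, the audience of the buyer's content by $\beta/(6t)$, and the audience of the seller's content by $1/2$. The joint gain is

$$G=\frac{\beta^2}{9t}+\frac{\beta r}{6t}+\frac r2>0,$$

of which the seller receives $\lambda G$ and the buyer $(1-\lambda)G$. With two licenses there is no quality gap, the fees cancel by symmetry, and each firm gains $r/2$ in advertising revenue.

Hence a firm answers $E$ with $E$ if and only if $\lambda=0$. It answers $N$ with $E$ if and only if $(1-\lambda)G\ge r/2$, that is,

$$\lambda\le\lambda^*\equiv1-\frac{r}{2G}=\frac{2\beta^2+3\beta r}{2\beta^2+3\beta r+9rt}.$$

**Proposition 2.** *Let $(\beta,r)\ne(0,0)$. The equilibria are $(E,E)$ if $\lambda=0$;[3] $(E,N)$ and $(N,E)$ if $0<\lambda\le\lambda^*$; and $(N,N)$ if $\lambda>\lambda^*$.*

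For $r>0$, the cut-off $\lambda^*$ is a strictly increasing function of $G/r=\beta^2/(9tr)+\beta/(6t)+1/2$. For $r=0$, it takes its largest possible value of one. It does not depend on $\alpha$. Therefore:

**Theorem 3.** *With two vertically integrated firms, on the range $\alpha+\beta<3t$ and $(\beta,r)\neq(0,0)$, the number of firms that keep their content exclusive in equilibrium is nondecreasing in $\beta$ and nonincreasing in $t$, $r$, and $\lambda$. For $\beta,r>0$, the cut-off $\lambda^*$ is strictly increasing in $\beta$ and strictly decreasing in $t$ and $r$.*

[3] At $\lambda=0$, the profiles $(E,N)$ and $(N,E)$ are Nash equilibria as well, but the seller is indifferent and the tie rule removes them.

## 4. Comparison with the original classification

Our Theorems 1 and 2 contain Theorems 1–3 of Yoon (2025), and our Theorem 3 contains his Theorem 4. The classifications of equilibria under vertical separation, however, differ in one region.

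When $g\le h$, the ranges $k<-s$, $-s<k<g$, $g<k<h$, and $k>h$ give the four cases of his Proposition 1. The inequality $g\le h$ holds whenever $\alpha(\alpha+2\beta)\ge\beta^2$, so it can fail only when the packages are strong complements. The original proof asserts that $\bar\lambda<\hat\lambda$ whenever both are defined, but its expression for $\hat\lambda-\bar\lambda$ has a sum in place of a difference. In fact, $\hat\lambda-\bar\lambda=L(h)-L(g)$ has the sign of $h-g$.

For an example, take $t=r=\beta=1$, $\alpha=1/4$, and $\lambda=4/7$. Then

$$h=\tfrac9{28}<k=\tfrac38<g=\tfrac12 .$$

The hypothesis of his Proposition 1, which in our notation says that $g\ge3r$ implies $h\ge3r$, is satisfied. Since $\tilde\lambda=6/17<\lambda<\bar\lambda=3/5$, its case (ii) predicts two exclusive contracts with the same platform. This is not an equilibrium. By his own formulas (1) and (3), a provider earns $457/504$ there and $460/504$ by deviating to $N$. Every equilibrium has exactly one exclusive contract, in agreement with our Proposition 1(ii).

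Such asymmetric equilibria thus occur on the whole region $h<k\le g$, and not only on the part with $h<3r\le g$ identified in his Appendix A. As Theorem 1 shows, the correction leaves his comparative statics intact.

## 5. Conclusion

We have derived the comparative statics of exclusive content provision without evaluating any negotiated fee. Under vertical separation, bargaining power and advertising affect the choice of contract only through the index $k$. Content values and platform differentiation affect it only through the thresholds $-s$, $h$, and $g$.

Lemma 1 uses neither Hotelling demand nor the symmetry of the firms, so it remains available for other models of competition between two platforms. It does rely on there being just two. With a third platform, the position of a buyer after a failed negotiation would depend on which other buyers are supplied, and the disagreement terms would no longer be constant.
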